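\documentclass[]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{natbib}
\usepackage{fullpage}

\title{The Number of Random Bits Needed for Fast Convergence\\ under a Strong Growth Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\citet{schmidt} showed that random sampling minimizes a smooth convex average of $N$ differentiable functions at a cost independent of $N$, provided that no individual gradient is more than $B$ times as long as the average gradient. We determine how much randomness this takes under the same assumptions, for fixed $B>1$ and unrestricted dimension. In particular, the terms need not be convex or uniformly smooth. Let $K$ be the iteration count of the accelerated full-gradient method. The best method that uses $r$ random bits, and picks its samples without looking at the data, needs $\Theta(K\max\{1,N2^{-\Theta(r/K)}\})$ gradient evaluations. With adaptive sampling, a cost independent of $N$ still takes $\Theta(K\log N)$ bits. For convex objectives we also find an exact limit. If $N\to\infty$ and the cost tends to infinity but is $o(\log N)$, then the minimax error with $\gamma\log_2N$ bits converges to the minimax error with $\lfloor\gamma\rfloor$ full gradients.
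\end{abstract}

\section{Cyclic vs.\ Random Sampling}

Let $f_1,\dots,f_N$ be differentiable functions, and suppose we want to solve
\[
\min_{x\in\mathbb{R}^P} f(x):=\frac1N\sum_{i=1}^N f_i(x).
\]
Throughout, $f'$ is $L$-Lipschitz, $f$ is $\mu$-strongly convex for some $0\le\mu<L$ (so $\mu=0$ is the convex case), and $f$ has a minimizer $x^*$ with $\|x^*\|\le R$. The only further assumption on the terms is the \emph{strong growth condition}
\begin{equation}
\label{eq:sgc}
\max_i\|f_i'(x)\|\le B\|f'(x)\|\quad\text{for all }x,
\end{equation}
where $B>1$. We write $\beta=1-1/B$.

\citet{solodov} and \citet{tseng} used this condition to analyze methods that visit the terms in \emph{cyclic} order, where progress is measured in passes over the data. \citet{schmidt} replaced the cyclic order by independent \emph{random} samples, and obtained rates in which $N$ does not appear. After $k$ samples their expected error is $O(1/k)$, and it decays like $(1-\mu/(LB^2))^k$ if $\mu>0$. \citet{vaswani} accelerated the method. For fixed $B$, their version reaches an error of $\epsilon$ after $O(K)$ samples, where
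\begin{equation}
\label{eq:K}
K=\sqrt{L/\mu}\,\log(LR^2/\epsilon)\quad\text{if }\mu>0,\qquad\qquad K=\sqrt{LR^2/\epsilon}\quad\text{if }\mu=0.
\end{equation}
Thus we can pay $O(NK)$ gradient evaluations and no random bits, using the accelerated full-gradient method \citep{nesterov}, or we can pay $O(K)$ evaluations and $O(K\log N)$ random bits.

One might hope to keep the lower cost while generating all the samples from a short seed, as implementations do. This note shows that~\eqref{eq:sgc} does not allow such an improvement in high dimension, whatever the method does with the gradients it receives.

\section{Methods with a Limited Number of Random Bits}
\label{sec:model}

A \emph{method with cost $n\ge1$ and $r$ bits} draws a seed from a set of at most $2^r$ values, and from then on is deterministic (and measurable). For $k=1,\dots,n$ it picks an index $i_k$ and a point $x_k$, and receives $f_{i_k}(x_k)$ and $f_{i_k}'(x_k)$. It then outputs a point $x_{n+1}$. It knows $N,P,L,\mu,R,B$, and its points may lie anywhere in $\mathbb{R}^P$. Its \emph{error} is the supremum of $\mathbb{E}[f(x_{n+1})]-f(x^*)$ over all problems as above, in all dimensions $P$. We call the method \emph{oblivious} if its indices are determined by the seed and the known parameters. The points of an oblivious method may still depend on all the earlier answers. Cyclic orders, reshuffling, mini-batches and pseudorandom generators all give oblivious methods.

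Lower bounds for sums of smooth convex terms, without a growth condition, were given by \citet{agarwal} for deterministic methods, by \citet{arjevani} for a class of oblivious methods, and by \citet{woodworth} for deterministic and for randomized methods. These works allow either no randomness or an unlimited amount. The closest work that counts bits is that of \citet{hoza}, on $k$ adaptively chosen estimation tasks in $\mathbb{R}^P$ that each use one $b$-bit sample. They prove that $\Omega(bk)$ bits are needed if the estimates are passed on unchanged. If the estimates may be modified, their lower bound drops to roughly $b+\Omega(k)$, and they show that rounding achieves $b+O(k\log(P+1))$ at some loss of accuracy. We borrow their idea that the answers can leak the seed. The difficulty here is that the method chooses the next point itself. It can try to erase the leak by averaging, by rounding, or by computing full gradients.

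To state our results, let $T\ge1$ be an integer and put
\[
\epsilon_T=\frac{\mu R^2}{2}\left(\frac{\sqrt L-\sqrt\mu}{\sqrt L+\sqrt\mu}\right)^{2T}\quad\text{if }\mu>0,\qquad\qquad \epsilon_T=\frac{LR^2}{8T^2}\quad\text{if }\mu=0.
\]
We also put
\[
\mathcal{E}(p)=\frac{LR^2}{2\tilde\theta_p^2},\qquad\text{where}\quad \theta_0=0,\quad\theta_t=\frac{1+\sqrt{1+4\theta_{t-1}^2}}{2},\quad\tilde\theta_p=\frac{1+\sqrt{1+8\theta_p^2}}{2}.
\]
When $\mu=0$, this is the exact minimax error of deterministic methods that use $p$ \emph{full} gradients \citep{kim,drori}. We prove the following lower bounds.
\begin{itemize}
\item[(I)] \emph{An oblivious method has error at least $\epsilon_T$ if}
\begin{equation}
\label{eq:obl}
2^r\binom nT<(\beta N)^T.
\end{equation}
\item[(II)] \emph{Any method with $n<N/2$ has error at least $\epsilon_T$ if}
\begin{equation}
\label{eq:ada}
2^{r+n}<(\beta N)^T.
\end{equation}
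\item[(III)] \emph{If $\mu=0$ and $n<N/2$, then in both cases the error is at least $\mathcal{E}(T-1)$.}
\end{itemize}
In Section~\ref{sec:upper} we combine these with a matching method, which gives the following two statements.
\begin{itemize}
\item[(IV)] \emph{Suppose that $K>16$ in~\eqref{eq:K}. If $\mu>0$, suppose also that $L\ge4\mu$ and $\epsilon\le\mu^2R^2/(4L)$. Then for every $N$ and $r\ge0$, the least cost $n^*$ of an oblivious method with $r$ bits and error at most $\epsilon$ satisfies}
\begin{equation}
\label{eq:tradeoff}
\frac{\beta K}{32e}\max\{1,N2^{-32r/K}\}\;\le\;n^*\;\le\;272B^2K\max\{1,N2^{-r/(4K)}\}.
\end{equation}
\emph{Further, any method with $n<N/2$ and error at most $\epsilon$ has $r+n\ge\frac{K}{32}\log_2(\beta N)$.}
\item[(V)] \emph{Let $\mu=0$, fix $B$ and $\gamma\ge0$, put $r=\gamma\log_2N$, and let $N\to\infty$. If $n\to\infty$ and $n=o(\log N)$, the minimax error over all methods tends to $\mathcal{E}(\lfloor\gamma\rfloor)$. If $n=\lfloor N^\alpha\rfloor$, where $0<\alpha<1$ and $\gamma/(1-\alpha)$ is not an integer, the minimax error over oblivious methods tends to $\mathcal{E}(\lfloor\gamma/(1-\alpha)\rfloor)$.}
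\end{itemize}
By~\eqref{eq:tradeoff}, an oblivious method with $O(K)$ bits saves at most a constant factor over the full-gradient method. By the first part of~(V), each random index is worth exactly one full gradient in that limit.

Note that the hard problems have dimension exponential in $T$. Their terms need not be convex, and their individual gradients are Lipschitz with constants that we do not control. The results therefore make no claim about convex or uniformly smooth terms. We have not determined the sharp dependence on $B$ in~\eqref{eq:tradeoff}. Finally, (II) says nothing once $n\ge T\log_2(\beta N)$, and we do not know whether the whole of~\eqref{eq:tradeoff} extends to adaptive sampling.

The proofs use a chain of $T$ links \citep{nesterov} in which only some of the samples reveal the next link \citep{acdfsw}. We arrange that a point can only reach link $t$ if it carries a record of $t$ samples that led there. The terms read this record, and the samples that most often follow it reveal no further link.

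\section{A Tree that Avoids the Samples}
\label{sec:tree}

A \emph{word} is a finite sequence of letters from $\{1,\dots,N\}$. Let $m=\lfloor N/B\rfloor+1$, so that
\[
1\le N/m<B\qquad\text{and}\qquad N-m+1\ge\beta N.
\]
A \emph{tree} has the empty word as its root. Each node $v$ of length less than $T$ has a set $S_v$ of $m$ letters, and its children are the words $vi$ with $i\in S_v$. The leaves have length $T$. We write
\begin{equation}
\label{eq:sigma}
\sigma_{v,i}=\begin{cases}N/m&\text{if }i\in S_v,\\0&\text{otherwise,}\end{cases}\qquad\text{so that}\quad\frac1N\sum_{i=1}^N\sigma_{v,i}=1.
\end{equation}

We first observe that \emph{if $W$ is a set of fewer than $(\beta N)^T$ words of length $T$, then some tree has no leaf in $W$.} Let $W_v$ be the set of words in $W$ that begin with $v$, and let $S_v$ consist of $m$ letters $i$ with the smallest values of $|W_{vi}|$. For each $i\in S_v$, at least $N-m+1$ letters $j$ have $|W_{vj}|\ge|W_{vi}|$. Hence $|W_{vi}|\le|W_v|/(\beta N)$, and every leaf $v$ has $|W_v|<1$.

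\section{Prescribing the Individual Gradients}
\label{sec:bump}

Suppose we are given $f$, a finite set $X$, and vectors $g_i(x)$ for $x\in X$ such that
\begin{equation}
\label{eq:prescribe}
\frac1N\sum_{i=1}^Ng_i(x)=f'(x),\qquad\max_i\|g_i(x)\|<B\|f'(x)\|.
\end{equation}
We show that \emph{there are functions $f_i$ with average $f$ that satisfy~\eqref{eq:sgc} everywhere, and that have $f_i(x)=f(x)$ and $f_i'(x)=g_i(x)$ on $X$.}

Since $\int_0^1dt/t=\infty$, for any $\eta>0$ there is a smooth function $\chi:[0,\infty)\to[0,1]$ that equals $1$ near $0$, vanishes on $[1,\infty)$, and has $|t\chi'(t)|\le\eta$. Take $\eta$ small enough that the balls of radius $\eta$ around the points of $X$ are disjoint, and define
\[
f_i(\tilde x)=f(\tilde x)+\sum_{x\in X}\chi(\|\tilde x-x\|/\eta)\,\langle g_i(x)-f'(x),\tilde x-x\rangle.
\]
These functions have average $f$, have the required values and gradients on $X$, and agree with $f$ outside the balls. In the ball around $x$, the gradient $f_i'(\tilde x)$ is within $\eta(L+\|g_i(x)-f'(x)\|)$ of a convex combination of $f'(x)$ and $g_i(x)$. Both of these vectors have norm strictly below $B\|f'(x)\|$, while $\|f'(\tilde x)\|\ge\|f'(x)\|-L\eta$. Since $X$ is finite, \eqref{eq:sgc} holds for small $\eta$.

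\section{A Family of Hard Objectives}
\label{sec:objective}

Let $H$ be a Euclidean space with a distinguished subspace $H_T$, and write $z_T$ for the component of $z\in H$ in $H_T$. Let $u\in H$, and let $F$ be a convex function on $H$ with an $\ell$-Lipschitz gradient, where $0<\ell<L-\mu$. Suppose that $G(z)=F(z)+\frac\mu2\|z\|^2$ has a minimizer $z^*$, and that for some $\Delta>0$
\begin{equation}
\label{eq:gap}
G(z)\ge G(z^*)+\Delta\quad\text{whenever }z_T=0.
\end{equation}
Given a small $\delta>0$ and a linear isometry $V:H\to\mathbb{R}^P$, we associate with each $x\in\mathbb{R}^P$ the quantities
\[
\nu=\sqrt{1+\|x\|^2},\qquad s=\delta\nu,\qquad z=V^*x,\qquad y=z+su.
\]
The shift $su$ will make the objective ignore coordinates smaller than $s$. Such dead zones were used by \citet{woodworth}, and ours grows with $\|x\|$ because the queries may be unbounded. The objective and its gradient are
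\begin{equation}
\label{eq:f}
f(x)=F(y)+\frac{\mu+\sqrt\delta}{2}\|x\|^2,\qquad f'(x)=VF'(y)+\xi x,\qquad \xi=\mu+\sqrt\delta+\frac{\delta\langle F'(y),u\rangle}{\nu}.
\end{equation}
We allow $H$ and $F$ to depend on $\delta$, but $\ell$, $\|u\|$, $\|z^*\|$ and $\Delta$ must not. Until Section~\ref{sec:upper}, $O(\cdot)$ refers to $\delta\to0$, with constants that do not depend on $x$, $P$ or $V$. Since $F'(z^*)=-\mu z^*$, we have $\|F'(y)\|=O(\nu)$ and $\xi=O(1)$.

We first check that $f$ is admissible. Write $D_h(\tilde x,x)=h(\tilde x)-h(x)-\langle h'(x),\tilde x-x\rangle$. Then
\[
D_f(\tilde x,x)=\frac{\mu+\sqrt\delta}{2}\|\tilde x-x\|^2+D_F(\tilde y,y)+\delta\langle F'(y),u\rangle D_\nu(\tilde x,x).
\]
Here $0\le D_F(\tilde y,y)\le\frac\ell2(1+\delta\|u\|)^2\|\tilde x-x\|^2$. Convexity of $\nu$ and concavity of the square root give $0\le D_\nu(\tilde x,x)\le\|\tilde x-x\|^2/(2\nu(x))$, so the last term is $O(\delta)\|\tilde x-x\|^2$. For small $\delta$, therefore, $f$ is strongly convex with a constant larger than $\mu$, and $f'$ is $L$-Lipschitz.

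Next, if $\|\hat z-z\|\le s$ and $\|\hat z\|\le\|x\|$, then $|F(y)-F(\hat z)|=O(\delta)\nu^2$. This gives
\begin{equation}
\label{eq:compare}
f(x)\ge G(\hat z)+\frac{\sqrt\delta}{2}\|x\|^2-O(\delta)\nu^2,\qquad f(x^*)\le f(Vz^*)\le G(z^*)+\frac{\sqrt\delta}{2}\|z^*\|^2+O(\delta).
\end{equation}
Taking $x=x^*$ and $\hat z=z$ shows that $\|x^*\|^2\le\|z^*\|^2+O(\sqrt\delta)$. If $\|z_T\|\le s$, we may instead take $\hat z=z-z_T$ and use~\eqref{eq:gap} to get
\begin{equation}
\label{eq:stuck}
f(x)-f(x^*)\ge\Delta-O(\sqrt\delta)+\frac{\sqrt\delta}{4}\nu^2.
\end{equation}
By convexity the left side is at most $\|f'(x)\|\,\|x-x^*\|=O(\nu)\|f'(x)\|$. So at such points we also have
\begin{equation}
\label{eq:small}
s=O(\sqrt\delta)\|f'(x)\|.
\end{equation}

Now fix a method. Suppose that for every small $\delta$ we can choose $P$, $V$ and vectors $g_i(x)$ such that, when each query $(i,x)$ is answered by $f(x)$ and $g_i(x)$, the following hold for every seed:
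\begin{align}
\label{eq:goal1}
&\|z_T\|\le s&&\text{at }x_1,\dots,x_{n+1},\\
\label{eq:goal2}
&\frac1N\sum_{i=1}^Ng_i(x)=f'(x),\qquad\max_i\|g_i(x)\|\le\frac Nm\|f'(x)\|+O(s)&&\text{at }x_1,\dots,x_n.
\end{align}
Let $X$ be the finite set of points queried under all the seeds. Since $N/m<B$, the bounds~\eqref{eq:small} and~\eqref{eq:goal2} imply~\eqref{eq:prescribe} for small $\delta$. By Section~\ref{sec:bump}, the answers then come from a single problem that satisfies~\eqref{eq:sgc}. By~\eqref{eq:stuck}, every seed has error at least $\Delta-O(\sqrt\delta)$ on this problem.

Replacing $f_i(x)$ by $c^2f_i(x/c)$ preserves $L$, $\mu$ and $B$, and multiplies both $\|x^*\|^2$ and the error by $c^2$. After rescaling the method in the same way, we may thus assume that $R$ is any number larger than $\|z^*\|$. Hence, if~\eqref{eq:goal1} and~\eqref{eq:goal2} can be arranged for all the methods under consideration, each of them has error at least
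\begin{equation}
\label{eq:ratio}
R^2\Delta/\|z^*\|^2.
\end{equation}

\section{Properties of a Random Rotation}
\label{sec:rotation}

To stop the method from guessing directions, we use a version of the rotation argument of \citet{woodworth}. Let $V$ be a uniformly random isometry. Consider a procedure that in round $k=1,\dots,n+1$ picks a point $x_k$, is shown $V^*x_k$, picks a subspace $E_k$ of $H$ containing $E_{k-1}$, and is shown the restriction of $V$ to $E_k$. Here $E_0=\{0\}$, and each choice is a measurable function of what has been shown so far. We show that \emph{for any $\eta>0$, the probability that
\begin{equation}
\label{eq:close}
\operatorname{dist}(V^*x_k,E_{k-1})\le\eta\|x_k\|
\end{equation}
holds for all $k$ tends to one as $P\to\infty$, at a rate that depends only on $n$, $\eta$ and $\dim H$.}

Let $U_k$ be the span of $x_1,\dots,x_{k-1}$ and $VE_{k-1}$. Let $h_k$ be the normalized component of $x_k$ orthogonal to $U_k$, or zero if $x_k\in U_k$. If an orthogonal map $Q$ fixes $U_k$ pointwise, then $V$ and $QV$ produce the same history before round $k$. Given this history, the law of $V$ is therefore invariant under all such $Q$. The sum of $\|V^*h\|^2$ over an orthonormal basis of $U_k^\perp$ is at most $\dim H$, so
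\[
\mathbb{E}[\|V^*h_k\|^2]\le\frac{\dim H}{P-n-\dim H}.
\]
The non-zero $h_k$ are orthonormal. Fix $\eta'\in(0,1)$. By Markov's inequality, with probability tending to one we have $\|V^*h\|\le\eta'\|h\|$ for every $h$ in their span. By induction $x_k=h+Va$ for some $h$ in this span and some $a\in E_{k-1}$. Then $V^*x_k-a=V^*h$, and $\|x_k\|\ge\|(I-VV^*)h\|\ge\sqrt{1-\eta'^2}\,\|h\|$. This gives~\eqref{eq:close} when $\eta'$ is small enough.

\section{Upper Bound on Progress with Oblivious Sampling}
\label{sec:oblivious}

We now arrange~\eqref{eq:goal1} and~\eqref{eq:goal2} for an oblivious method that satisfies~\eqref{eq:obl}. Such a method may be able to afford many full gradients, so the objective itself has to carry the record of the samples from one link to the next.

We will use $\dim H=m+m^2+\dots+m^T$ and $\eta=\delta^2m^{-T/2}$. Fix $P$ so large that the failure probability in Section~\ref{sec:rotation} is less than $2^{-r}$. Let $W$ contain all subsequences of length $T$ of all the index sequences $(i_1,\dots,i_n)$ that the method can use in this dimension. Then $|W|\le2^r\binom nT$, so by Section~\ref{sec:tree} there is a tree with no leaf in $W$.

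Let $H_t$ be the space of real functions on the $m^t$ nodes of length $t$. Writing $\bar\phi$ for the mean of $\phi$ over these nodes, we give $H_t$ the inner product
\[
\langle\phi,\psi\rangle=(1-\delta^2)\,\bar\phi\,\bar\psi+\delta^2\,\overline{\phi\psi}.
\]
It satisfies
\begin{equation}
\label{eq:norms}
|\bar\phi|\le\|\phi\|\le\max|\phi|\le\delta^{-1}m^{T/2}\|\phi\|.
\end{equation}
For a node $v$ of length $t$, let $a_v$ be $m^t$ times the indicator function of $v$. It has mean one, so it is within $O(\delta)$ of the constant function $1$. The map $J:H_{t-1}\to H_t$ given by $(J\phi)(vi)=\phi(v)$ is an isometry, and its adjoint $J^*$ averages a function over the children of each node.

Let $\Pi$ be the projection, in this inner product, onto the cone of non-negative functions. It has the two properties
\begin{equation}
\label{eq:support}
\overline{\Pi\phi}\ge\bar\phi,\qquad\qquad(\Pi\phi)(v)>0\ \Rightarrow\ \phi(v)>0.
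\end{equation}
To see this, put $\psi=\Pi\phi-\phi$. The optimality conditions say that $\langle\psi,a_v\rangle=(1-\delta^2)\bar\psi+\delta^2\psi(v)$ is non-negative for all $v$, and is zero where $(\Pi\phi)(v)>0$. Averaging over $v$ gives $\bar\psi\ge0$. Where equality holds we then have $\psi(v)\le0$, and so $\phi(v)\ge(\Pi\phi)(v)$.

We take $H=H_1\oplus\dots\oplus H_T$, let the block $u_t$ be the constant function $2t$, and define
\[
F(z)=\frac\ell8\sum_{t=1}^T\|\Pi(z_{t-1}-J^*z_t)\|^2,\qquad z_0:=1.
\]
The function $\frac12\|\Pi\phi\|^2$ is convex and has the $1$-Lipschitz gradient $\Pi\phi$. The linear part of the map $z\mapsto(z_{t-1}-J^*z_t)_t$ has norm at most $2$. Hence $F$ is convex with an $\ell$-Lipschitz gradient. By~\eqref{eq:norms} and~\eqref{eq:support}, replacing each block of $z$ by its mean does not increase $F(z)$ or $\|z\|$. So $\Delta$ and $\|z^*\|$ can be taken from the scalar chain
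\begin{equation}
\label{eq:scalar}
F_0(\zeta)=\frac\ell8\sum_{t=1}^T\max\{\zeta_{t-1}-\zeta_t,0\}^2,\qquad\zeta\in\mathbb{R}^T,\quad\zeta_0:=1,
\end{equation}
and they do not depend on $\delta$.

Now fix a point $x$. Block $t$ of $F'(y)$ is $\lambda_{t+1}-J\lambda_t$, where
\[
\lambda_t=\frac\ell4\Pi(z_{t-1}-J^*z_t-2s)\in H_{t-1},\qquad\lambda_{T+1}=0.
\]
Call a node $v$ of length $t$ \emph{visible} if $|z_t(v)|>s$, and count the root as always visible. By~\eqref{eq:support}, $\lambda_t(v)>0$ only if $v$ or one of its children is visible. Let $w$ be the lexicographically first visible node of maximal length, and let $\tau$ be this length. Then $\lambda_t=0$ for $t>\tau+1$.

The only term that passes from a node to its children is
\[
J\lambda_t=\sum_{|v|=t-1}\pi(v)\,\frac1m\sum_{i\in S_v}a_{vi},\qquad\pi(v)=m^{1-t}\lambda_t(v).
\]
The weights $\pi(v)$ are non-negative and add up to $\bar\lambda_t=O(\nu)$. We split this term among the samples, so that sample $i$ sees only the child $vi$. For $t\le\tau$ let $b_t=a_{w'}$, where $w'$ is the prefix of $w$ of length $t$, and for $t>\tau$ let $b_t=0$. We answer with
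\begin{equation}
\label{eq:answer1}
g_i(x)=\xi x+V(\lambda_{t+1}-A_{t,i})_{t=1}^T,\qquad A_{t,i}=\sum_{|v|=t-1}\pi(v)\big[b_t+\sigma_{v,i}(a_{vi}-b_t)\big],
\end{equation}
where the product with $\sigma_{v,i}$ is omitted if $i\notin S_v$.

By~\eqref{eq:sigma}, the average of $A_{t,i}$ over $i$ is $J\lambda_t$, so the average of the $g_i(x)$ is $f'(x)$. To bound their norms, suppose that $\tau<T$. For $t\le\tau$, both $A_{t,i}$ and $J\lambda_t$ are within $O(s)$ of the constant $\bar\lambda_t$, because every $a_v$ is within $O(\delta)$ of $1$. For $t>\tau+1$, both are zero. For $t=\tau+1$, they are within $O(s)$ of the constants $\sum_v\pi(v)\sigma_{v,i}$ and $\bar\lambda_t$, and the first of these lies between $0$ and $\frac Nm\bar\lambda_t$.

Up to $O(s)$, then, $g_i(x)$ differs from $f'(x)$ only along one unit vector, the image under $V$ of the constant $1\in H_{\tau+1}$. The coefficient of $f'(x)$ along this vector is $\xi\bar z_{\tau+1}-\bar\lambda_{\tau+1}=-\bar\lambda_{\tau+1}+O(s)$. In $g_i(x)$ this coefficient is multiplied by a number in $[0,N/m]$, again up to $O(s)$. Thus~\eqref{eq:goal2} holds whenever $\tau<T$.

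It remains to show that no leaf becomes visible. Fix a seed, and let $E_k$ consist of the elements of $H$ supported on nodes that are subsequences of $(i_1,\dots,i_k)$. Suppose that~\eqref{eq:close} holds at $x_k$. By~\eqref{eq:norms} and the choice of $\eta$, every visible node is then a subsequence of $(i_1,\dots,i_{k-1})$. For $i=i_k$, the vector to which $V$ is applied in~\eqref{eq:answer1} is supported on prefixes of visible nodes, and on such prefixes followed by $i_k$. It therefore lies in $E_k$, and the answer can be computed from $x_k$, $V^*x_k$ and the restriction of $V$ to $E_k$.

The run, halted if~\eqref{eq:close} fails, is thus a procedure of the kind in Section~\ref{sec:rotation}. By a union bound over the seeds, there is one $V$ for which~\eqref{eq:close} never fails. No leaf is a subsequence of any of the index sequences, so $\tau<T$ at every query and at every output. This proves~\eqref{eq:goal1} and~\eqref{eq:goal2}.

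\section{Upper Bound on Progress with Adaptive Sampling}
\label{sec:adaptive}

We next arrange~\eqref{eq:goal1} and~\eqref{eq:goal2} when $n<N/2$ and either~\eqref{eq:ada} holds, or the method is oblivious and~\eqref{eq:obl} holds. An adaptive method can extract random bits from $V$, so the tree must now be chosen after $V$. We therefore keep the tree out of the objective, and put the record in the errors $g_i(x)-f'(x)$.

We start from any $F$ on $\mathbb{R}^T$ and $u\in\mathbb{R}^T$ as in Section~\ref{sec:objective}, such that for all $s>0$ and $0\le\tau<T$
\begin{equation}
\label{eq:chain}
|z_t|\le s\ \text{ for all }t>\tau\qquad\Rightarrow\qquad\partial_tF(z+su)=0\ \text{ for all }t>\tau+1.
\end{equation}
The chain~\eqref{eq:scalar} with $u_t=2t$ is an example. Let $H$ have an orthonormal basis consisting of $e_1,\dots,e_T$ and of vectors $e_{w,t,i}$. Here $w$ is any word of length less than $T$, $1\le t\le|w|+1$, and $1\le i\le N$. The function $F$ ignores the new coordinates, and $H_T$ is spanned by $e_T$. We define the \emph{copies} of $e_t$ by
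\[
a_{w,t,i}=\sigma e_t+\delta\Big(e_{w,t,i}-\frac1N\sum_{j=1}^Ne_{w,t,j}\Big).
\]
The \emph{weight} $\sigma$ is $1$ if $t\le|w|$. If $t=|w|+1$, it is a number $\sigma_{w,i}\in\{0,N/m\}$ that will be assigned during the run. The \emph{label} of this copy consists of the first $t$ letters of $wi$. Each query will reveal at most one copy of each $e_t$, and $E_k$ will be the span of the copies revealed by the first $k$ queries.

We first explain how to read a label from a point $x_k$ that satisfies~\eqref{eq:close} with $\eta=\delta^2/(16Bn)$. Put
\[
c_{w,t,i}(z)=\frac1\delta\big(z_{w,t,i}-\operatorname{median}_j\,z_{w,t,j}\big),
\]
and call the copy $a_{w,t,i}$ \emph{marked} if $|c_{w,t,i}(z)|>s/(4Bn)$. Choose $z'\in E_{k-1}$ with $\|z-z'\|\le\delta s/(16Bn)$, and write it as a combination of revealed copies. For each $w$ and $t$ fewer than $N/2$ copies have been revealed. Hence $c_{w,t,i}(z')$ is exactly the coefficient of $a_{w,t,i}$ in this combination, and is zero if the copy has not been revealed. Also, $|c_{w,t,i}(z)-c_{w,t,i}(z')|\le s/(8Bn)$. So every marked copy has been revealed.

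Let $\tau$ be the largest $t$ with $|z_t|>s$. If there is none, let $\tau=0$ and let $w$ be the empty word. Otherwise $|z'_\tau|>s/2$. There are at most $n$ revealed copies of $e_\tau$ and their weights are less than $B$, so one of them has a non-zero weight and a coefficient larger than $s/(2Bn)$ in absolute value. This copy is marked. We let $w$ be the label of the first marked copy of $e_\tau$ with non-zero weight, in some fixed order. The word $w$ has length $\tau$, and we answer with
\begin{equation}
\label{eq:answer2}
g_i(x)=\xi x+\sum_{t=1}^{\tau+1}\partial_tF(y)\,Va_{w,t,i}.
\end{equation}

For each seed and each string of $n$ bits, we now define a \emph{trial run}. It halts if~\eqref{eq:close} fails. Otherwise, at query $k$ we compute $\tau$ and $w$ as above. If $\sigma_{w,i_k}$ has not yet been assigned, the $k$th bit of the string assigns it. If $\tau=T-1$ and $\sigma_{w,i_k}\ne0$, the run \emph{records} the word $wi_k$ and halts. If not, it reveals the copies in~\eqref{eq:answer2} for $i=i_k$ and continues. No revealed copy has a component along $e_T$, so~\eqref{eq:close} implies $\tau<T$ at every point of the run.

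Each trial run is a procedure of the kind in Section~\ref{sec:rotation}, and there are at most $2^{r+n}$ of them. For large $P$ we can therefore fix one $V$ such that~\eqref{eq:close} fails in none of them. Let $W$ be the set of recorded words. Each run records at most one word, so $|W|\le2^{r+n}$. By induction the label of every revealed copy is a subsequence of the indices used so far, so for an oblivious method we also have $|W|\le2^r\binom nT$. In either case Section~\ref{sec:tree} gives a tree with no leaf in $W$.

For each seed, consider the trial run whose bits are chosen one after another so that the weights agree with~\eqref{eq:sigma} for this tree. This is well defined, because by induction the label of every revealed copy with non-zero weight is a node of the tree. The run records nothing, since a recorded word would be a leaf in $W$. It therefore reaches its output, and~\eqref{eq:goal1} holds.

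In these runs the word $w$ depends only on the point $x$ and not on the seed, because $x$ determines the marked copies and the tree determines their weights. So~\eqref{eq:answer2} defines $g_i(x)$ consistently, for all $i$, at every queried point. By~\eqref{eq:sigma} the average of $a_{w,t,i}$ over $i$ is $e_t$, and by~\eqref{eq:chain} the average of the $g_i(x)$ is then $f'(x)$. Up to $O(s)$, the vector $g_i(x)$ is obtained from $f'(x)$ by multiplying its coefficient along $Ve_{\tau+1}$, which is $\partial_{\tau+1}F(y)+O(s)$, by $\sigma_{w,i}$. This proves~\eqref{eq:goal2}.

\section{Lower Bound for Strongly Convex Objectives}

To prove (I) and (II) for $\mu>0$, it remains to evaluate~\eqref{eq:ratio} for the chain~\eqref{eq:scalar}. Put $\kappa=1+\ell/\mu$ and $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. On decreasing sequences, the equation $\partial_tG(\zeta)=0$ reads
\[
\zeta_{t-1}+\zeta_{t+1}=(q+1/q)\zeta_t,
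\]
where for $t=T$ we set $\zeta_{T+1}=\zeta_T$. The minimizer of $G$, and its minimizer subject to $\zeta_T=0$, are therefore the decreasing sequences
\[
\zeta^*_t=\frac{q^t+q^{2T+1-t}}{1+q^{2T+1}},\qquad\qquad\zeta^0_t=\frac{q^t-q^{2T-t}}{1-q^{2T}}.
\]
As a function of $(\zeta_0,\dots,\zeta_T)$, $G$ is positively homogeneous of degree two. By Euler's identity its value at either sequence is $\frac\ell8(1-\zeta_1)$. Since $\zeta_1^*\ge q$, we may take
\[
\Delta=\frac\ell8(\zeta_1^*-\zeta_1^0)\ge\frac\ell8\cdot\frac{q^{2T}(1/q-q)}{1-q^{2T}}\ge\frac{\mu\sqrt\kappa}{2}\,q^{2T}.
\]
Since $\zeta_t^*\le2q^t$, we also have $\|z^*\|^2\le4q^2/(1-q^2)\le\sqrt\kappa$. Thus~\eqref{eq:ratio} is at least $\frac{\mu R^2}{2}q^{2T}$, which tends to $\epsilon_T$ as $\ell$ increases to $L-\mu$.

\section{Lower Bound for Convex Objectives}

When $\mu=0$, the chain~\eqref{eq:scalar} vanishes at $z^*=(1,\dots,1)$. If $\zeta_T=0$, its value is at least $\ell/(8T)$ by the Cauchy--Schwarz inequality. So~\eqref{eq:ratio} equals $\ell R^2/(8T^2)$, and letting $\ell$ increase to $L$ completes the proof of (I) and (II).

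For (III) we use a different chain in Section~\ref{sec:adaptive}. It is a smoothed maximum of affine functions, with parameters taken from \citet{drori}. Write $\tilde\theta=\tilde\theta_{T-1}$, and define positive numbers $c_t$ and $d_t$ by
\[
c_1=1,\qquad d_t^2=\frac{c_t}{2\theta_t}\quad\text{and}\quad c_{t+1}=c_t-d_t^2\quad\text{for }t<T,\qquad d_T^2=\frac{c_T}{\tilde\theta}.
\]
Let
\[
F(z)=\ell\max\Big\{\sum_{t=1}^T\Big(\lambda_t(c_t-d_tz_t)-\frac12\lambda_t^2d_t^2\Big)\ :\ \lambda\ge0,\ \sum_{t=1}^T\lambda_t\le1\Big\}.
\]
The maximum is the conjugate of a $1$-strongly convex function of the variables $-d_t\lambda_t$. Hence $F$ is convex with an $\ell$-Lipschitz gradient, and $\partial_tF=-\ell d_t\lambda_t$ at the maximizing $\lambda$.

To check~\eqref{eq:chain}, define $u$ by $u_1=0$ and $d_{t+1}(u_{t+1}-1)=d_t(u_t+1)$. Let $t=\tau+1$ and $j>t$. If $|z_t|\le s$ and $|z_j|\le s$, then $y=z+su$ has $d_jy_j\ge d_ty_t$. We also have $c_j\le c_t-d_t^2$. If the maximizer at $y$ had $\lambda_j>0$, it would follow that
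\[
c_j-d_jy_j-\lambda_jd_j^2<c_t-d_ty_t-\lambda_td_t^2.
\]
Moving a little weight from $\lambda_j$ to $\lambda_t$ would then increase the value, so $\lambda_j=0$.

The function $F$ is non-negative and vanishes at $z_t^*=c_t/d_t$. Using $\theta_{t-1}^2=\theta_t^2-\theta_t$, we get by induction that
\[
\sum_{j\le t}(z_j^*)^2=\sum_{j\le t}2\theta_jc_j=4\theta_t^2c_{t+1}\qquad\text{for }t<T.
\]
Since $4\theta_{T-1}^2=2\tilde\theta^2-2\tilde\theta$, this gives $\|z^*\|^2=c_T\tilde\theta(2\tilde\theta-1)$. If $z_T=0$, the choice $\lambda_T=1$ shows that $F(z)\ge\Delta:=\ell c_T(2\tilde\theta-1)/(2\tilde\theta)$. Thus~\eqref{eq:ratio} equals $\ell R^2/(2\tilde\theta^2)$, which tends to $\mathcal{E}(T-1)$ as $\ell$ increases to $L$. This proves (III).

\section{Matching Convergence Rates}
\label{sec:upper}

We finish by proving (IV) and (V). For the upper bounds we estimate gradients with an expander sampler, as in \citet{goldreich}. \citet{marcus} show that for all integers $M\ge1$ and $D\ge3$ there are permutations $\pi_1,\dots,\pi_D$ of $\{1,\dots,M\}$ such that the sum of their matrices has norm at most $2\sqrt{D-1}$ on the vectors of mean zero.

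For $M\le N$, split the terms into $M$ groups of size at most $2N/M$. Let $\tilde g_j(x)$ be $M/N$ times the sum of the $f_i'(x)$ in group $j$. These vectors have average $f'(x)$, and by~\eqref{eq:sgc} their norms are at most $2B\|f'(x)\|$. We draw one $j$ uniformly and use $\hat g=\frac1D\sum_{l=1}^D\tilde g_{\pi_l(j)}(x)$. Applying the norm bound to each coordinate gives
\begin{equation}
\label{eq:variance}
\mathbb{E}[\hat g]=f'(x),\qquad\mathbb{E}[\|\hat g-f'(x)\|^2]\le\frac{16B^2}{D}\|f'(x)\|^2.
\end{equation}
A method that uses $p$ independent estimates of this kind is oblivious and has cost at most $2DpN/M$. It uses at most $r$ bits if we take $M=\min\{N,\lfloor2^{r/p}\rfloor\}$.

For (IV), take $D=\lceil16B^2\rceil\le17B^2$, so that $\mathbb{E}[\|\hat g\|^2]\le2\|f'(x)\|^2$. For unbiased estimates with this property, \citet[Theorems~1 and~2]{vaswani} show that their accelerated method, started at $0$ and using $p$ estimates, has expected error at most
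\[
LR^2\Big(1-\frac12\sqrt{\mu/L}\Big)^{p-1}\quad\text{if }\mu>0,\qquad\qquad\frac{8LR^2}{(p-1)^2}\quad\text{if }\mu=0.
\]
Both are at most $\epsilon$ for $p=\lfloor4K\rfloor$. Since $N/M\le2\max\{1,N2^{-r/p}\}$, we obtain the upper bound in~\eqref{eq:tradeoff}.

For the lower bounds take $T=\lceil K/32\rceil$, which is less than $K/16$. We claim that $\epsilon_T>\epsilon$. This is immediate if $\mu=0$. If $\mu>0$, the assumptions in (IV) give
\[
2T\log\frac{\sqrt L+\sqrt\mu}{\sqrt L-\sqrt\mu}\le8T\sqrt{\mu/L}<\frac12\log\frac{LR^2}{\epsilon}\le\log\frac{\mu R^2}{2\epsilon}.
\]
By (I), an oblivious method with error at most $\epsilon$ must violate~\eqref{eq:obl}. This forces $n\ge T$, and since $\binom nT\le(en/T)^T$ it also forces $n\ge(\beta/e)TN2^{-r/T}$. The lower bound in~\eqref{eq:tradeoff} follows. The last claim of (IV) follows in the same way from (II).

For (V), let $p=\lfloor\gamma\rfloor$ in the first case and $p=\lfloor\gamma/(1-\alpha)\rfloor$ in the second, and put $T=p+1$. In the first case $2^{r+n}=N^{\gamma+o(1)}$, and in the second $2^r\binom nT\le N^{\gamma+\alpha T}$. Both are less than $(\beta N)^T$ for large $N$, so by (III) the error is at least $\mathcal{E}(p)$.

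If $p=0$, this error is attained by returning $0$. If $p\ge1$, we use the optimized gradient method of \citet[Theorem~2]{kim}, which has error at most $\mathcal{E}(p)$ with $p$ exact gradients. Each of its iterates is a linear combination of the earlier gradients divided by $L$, with coefficients that depend only on $p$. We run it with the estimates $\hat g$, taking $M$ as above and $D=\lfloor nM/(2pN)\rfloor$. In both cases $D\to\infty$. Using~\eqref{eq:variance}, the Lipschitz continuity of $f'$, and induction on the $p$ steps, each iterate is within $O(BR/\sqrt D)$ of the exact iterate in root mean square, with a constant that depends only on $p$. The exact iterates are within $O(R)$ of $x^*$, so the expected error is at most
\[
\mathcal{E}(p)+O(LR^2B/\sqrt D)=\mathcal{E}(p)+o(1).
\]

\end{document}
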